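# BandVec: Keeping projections orthonormal at a logarithmic price

Claude

*Autonomous unpublished manuscript*

## Abstract

LeanVec accelerates similarity search by projecting queries and database vectors with orthonormal matrices trained to preserve inner products. Later methods dropped orthonormality and obtained the optimal pair of linear maps in closed form. We ask how many dimensions an orthonormal projection needs to be as accurate as this optimal pair is with $d$ dimensions. The worst-case answer is $\Theta(d(1+\log\kappa))$, where $\kappa$ is the condition number of the second-moment matrix of the queries. We present BandVec, a deterministic polynomial-time algorithm that returns a single orthonormal projection, shared by queries and database vectors. It has at most $d(2+\lceil\ln\kappa\rceil)$ dimensions, and its loss never exceeds the unconstrained optimum in $d$ dimensions. A variant depends only on the logarithm of the shift between the two distributions. We prove that the logarithm is necessary even if one allows two different maps, any constant bound on the norm of their product, and any constant factor in the loss. More generally, we determine the worst-case tradeoff between dimensionality, norm and loss up to universal constants. The eigenvector search of LeanVec needs $\Theta(d\kappa)$ dimensions for the same guarantee.

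## 1 INTRODUCTION

The speed of similarity search over deep learning embeddings is limited by the cost of fetching high-dimensional vectors from memory. LeanVec (Tepper et al., 2023) lowers this cost by replacing $\langle q,x\rangle$ with $\langle Aq,Bx\rangle$, where $A$ and $B$ have a small number of orthonormal rows. For in-distribution (ID) queries, it uses principal component analysis (PCA). For out-of-distribution (OOD) queries, it minimizes the squared error of the inner products in one of two ways. The first runs a Frank-Wolfe algorithm on a relaxation of the constraints. The second sets $A=B$ and searches among the leading eigenspaces of mixtures of the two second-moment matrices.

Without orthonormality, the same loss has a closed-form minimizer. This solution underlies LeanVec-Sphering (Tepper et al., 2024) and recent methods for compressing attention keys (Lesens et al., 2025; Zhang, 2026). No linear method has a smaller loss at equal dimensionality.

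Orthonormal projections nevertheless have properties that the loss does not measure. They never give a pair of unit vectors a score above one, however far the query is from the training set. A shared orthonormal projection also never expands distances between database vectors, and the search graph is built from these distances. This raises a natural question: *how many additional dimensions does orthonormality cost?*

We answer it with the following contributions. Here $\mathrm{OPT}_d$ is the smallest loss of any pair of linear maps into $d$ dimensions.

- We introduce **BandVec**, which computes one shared orthonormal projection with at most $d(2+\lceil\ln\kappa\rceil)$ rows and loss at most $\mathrm{OPT}_d$ (Theorem 1). The guarantee has no approximation factor and does not depend on the ambient dimensionality.
- If the query and database second moments are proportional up to a factor $\chi$, then $d(4+\lceil\frac12\ln\chi\rceil)$ rows suffice, whatever the value of $\kappa$ (Theorem 2).
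- We show that both logarithms are necessary, and we find the tradeoff for smaller budgets. With $Ld$ dimensions, $L\le\ln\kappa$, and $\|A^\top B\|_{\mathrm{op}}\le\Gamma$, the worst-case ratio $R$ of the best loss to $\mathrm{OPT}_d$ satisfies
$$
1+R=\Theta\!\left(1+\frac{\kappa^{1/L}}{\Gamma^2\min\{L,\ (\ln\kappa)/L\}}\right)
$$
with universal constants (Theorems 3 and 4, Corollary 1).
- We quantify the two simplifications behind eigenvector search. Setting $A=B$ can alone cost a factor of order $\log\kappa$ in dimensionality (Theorem 5). Restricting the search to leading eigenvectors can cost a factor of order $\kappa$ (Proposition 1).

Section 2 presents the algorithm and its guarantees, and Section 3 the lower bounds and comparisons. We discuss earlier work in Section 4 and conclude in Section 5. The proofs are in the appendices.

## 2 BandVec: a framework to match unconstrained maps with orthonormal projections

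**Notation.** The columns of $Q\in\mathbb R^{D\times m}$ are the queries, and the columns of $X\in\mathbb R^{D\times n}$ form the database $\mathcal X$. We write $K_Q=QQ^\top$, $K_X=XX^\top$ and $\|z\|_Q^2=z^\top K_Qz$. Unless stated otherwise, $K_Q$ is positive definite with condition number at most $\kappa$, and we rescale it so that its eigenvalues lie in $[1,\kappa]$. The set of $r\times D$ matrices with orthonormal rows is $\mathrm{St}(D,r)$.

The LeanVec-OOD loss of $A,B\in\mathbb R^{r\times D}$ depends only on $M=A^\top B$:
$$
f(M)=\|Q^\top(I-M)X\|_F^2=\sum_{x\in\mathcal X}\|x-Mx\|_Q^2 . \tag{1}
$$
We call $\|M\|_{\mathrm{op}}$ the *gain*. It is the largest score given to a pair of unit vectors. Tepper et al. (2023) use three nested feasible sets:

1. a *shared projection* $A=B\in\mathrm{St}(D,r)$, for which $M$ is an orthogonal projector;
2. *two orthonormal maps* $A,B\in\mathrm{St}(D,r)$;
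3. the *relaxation* $\|A\|_{\mathrm{op}},\|B\|_{\mathrm{op}}\le1$, which yields every $M$ of rank at most $r$ and gain at most one.

**The unconstrained optimum.** By the Eckart–Young theorem, every $M$ of rank at most $d$ has loss at least
$$
\mathrm{OPT}_d=\sum_{i>d}\sigma_i(Q^\top X)^2=\sum_{i>d}\lambda_i\big(K_Q^{1/2}K_XK_Q^{1/2}\big),
$$
where singular values and eigenvalues are listed in decreasing order. Let $u_1,\dots,u_d$ be leading eigenvectors of $K_Q^{1/2}K_XK_Q^{1/2}$, and let
$$
\mathcal Y_\star=K_Q^{-1/2}\operatorname{span}\{u_1,\dots,u_d\}.
$$
Applying PCA to the vectors $K_Q^{1/2}x$ gives
$$
\sum_{x\in\mathcal X}\ \min_{y\in\mathcal Y_\star}\|x-y\|_Q^2=\mathrm{OPT}_d . \tag{2}
$$
Thus the optimum is attained by projecting onto $\mathcal Y_\star$ in the norm $\|\cdot\|_Q$. This oblique projection is LeanVec-Sphering. Transposing (1) exchanges the roles of $Q$ and $X$, so our upper bounds on $f$ also hold with the condition number of $K_X$ in place of $\kappa$.

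### 2.1 Cutting a subspace into spectral bands

The Euclidean projection onto $\mathcal Y_\star$ can perform poorly, because it can move error from directions with little query energy into directions with a lot of it. We limit this movement by projecting separately within groups of directions of similar energy.

For an interval $J$, which we call a *band*, let $E_J$ be the orthogonal projector onto the sum of the eigenspaces of $K_Q$ with eigenvalue in $J$. Given a subspace $\mathcal Y$ of dimension at most $d$, let $\Pi_J$ be the orthogonal projector onto $E_J\mathcal Y$. A partition $\mathcal P$ of the spectrum into at most $L$ bands defines
$$
\Pi_{\mathcal P}=\sum_{J\in\mathcal P}\Pi_J .
$$
This is an orthogonal projector of rank at most $Ld$. It fixes every $y\in\mathcal Y$, since $y=\sum_JE_Jy$.

Different bands are also orthogonal with respect to $\|\cdot\|_Q$, so the loss is additive:
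$$
f(\Pi_{\mathcal P})=\sum_{J\in\mathcal P}c(J),\qquad c(J)=\operatorname{tr}\big(K_Q(E_J-\Pi_J)K_X(E_J-\Pi_J)\big). \tag{3}
$$
The best partition can therefore be found exactly by dynamic programming.

> **Algorithm 1: BandVec with parameters $d$ and $L$.**
>
> 1. Compute $\mathcal Y=\mathcal Y_\star$ and the distinct eigenvalues $a_1<\dots<a_p$ of $K_Q$.
> 2. Set $F(l,0)=0$ for $0\le l\le L$, and $F(0,j)=\infty$ for $1\le j\le p$.
> 3. For $1\le l\le L$ and $1\le j\le p$, set $F(l,j)=\min_{1\le i\le j}\{F(l-1,i-1)+c([a_i,a_j])\}$.
> 4. Recover a partition $\mathcal P$ that attains $F(L,p)$. Return a matrix $P$ whose rows are an orthonormal basis of the range of $\Pi_{\mathcal P}$.

**Efficiency.** The algorithm uses the data only through $K_Q$ and $K_X$. After two eigendecompositions, it evaluates $O(D^2)$ band costs with $O(D^2d)$ operations each and fills the table with $O(LD^2)$ operations.

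**Prescribed dimensionality.** Rows can be added to $P$ without increasing the loss. Let $N=I-P^\top P$, and append a unit eigenvector $v$ of $NK_QN$ that lies in the range of $N$. This replaces $NK_QN$ by $NK_QN-\|v\|_Q^2\,vv^\top$. Hence, for $r\le D$, a guarantee with at most $r$ rows gives one in $\mathrm{St}(D,r)$.

### 2.2 Matching the unconstrained optimum

Rounding the eigenvalues in each band to a common value shows that $L$ bands give a loss of at most $\kappa^{1/L}\,\mathrm{OPT}_d$. That factor exceeds one for every $L$. Our main result is that it can be removed with about $\ln\kappa$ bands.

**Theorem 1.** *Let $L=2+\lceil\ln\kappa\rceil$. There is a random partition $\mathcal P$ of $[1,\kappa]$ into at most $L$ bands, whose distribution depends only on $\kappa$, such that for every subspace $\mathcal Y$ and every $x\in\mathbb R^D$,*
$$
\mathbb E\,\|x-\Pi_{\mathcal P}x\|_Q^2\ \le\ \min_{y\in\mathcal Y}\|x-y\|_Q^2 . \tag{4}
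$$
*Consequently, Algorithm 1 returns a shared projection $P$ with at most $d(2+\lceil\ln\kappa\rceil)$ rows and $f(P^\top P)\le\mathrm{OPT}_d$.*

The partition is obtained from independent cuts that are uniform on a logarithmic scale. The proof, in Appendix A, rests on a cancellation. The error that a projection creates in a band $[\alpha,\beta)$ is bounded by an integral of the energy that it would have captured in the shorter bands $[\alpha,t)$. When cuts occur at rate at least one per unit of $\ln t$, the shorter bands are frequent enough to pay for this error in expectation.

**Graph construction.** Since (4) holds for any subspace, we may add the $d$ leading principal directions of the database to $\mathcal Y_\star$. This doubles the bound on the number of rows. The resulting projection still has loss at most $\mathrm{OPT}_d$, and its range contains the PCA subspace. It therefore preserves every distance between database vectors at least as well as LeanVec-ID does with $d$ dimensions.

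**Singular query matrices.** For any nonzero $K_Q\succeq0$ and $\delta>0$, we can run the algorithm on $K_Q+\delta\|K_Q\|_{\mathrm{op}}I$. This adds a positive semidefinite matrix to $X^\top K_QX$, which raises $\mathrm{OPT}_d$ by at most the added trace. Thus $d(2+\lceil\ln(1+1/\delta)\rceil)$ rows give a loss of at most $\mathrm{OPT}_d+\delta\|K_Q\|_{\mathrm{op}}\|X\|_F^2$.

### 2.3 Adapting to the distribution shift

When $K_X$ is proportional to $K_Q$, PCA attains $\mathrm{OPT}_d$ for any $\kappa$. One therefore expects the price of orthonormality to be governed by how far the queries are out of distribution. We say that the *shift* is at most $\chi$ if, for some $c>0$,
$$
cK_Q\preceq K_X\preceq\chi\,cK_Q . \tag{5}
$$

**Theorem 2.** *If the shift is at most $\chi$, there is a shared projection with at most $d(4+\lceil\frac12\ln\chi\rceil)$ rows and loss at most $\mathrm{OPT}_d$.*

The construction keeps the $2d$ leading eigenvectors of $K_Q$ and discards those with eigenvalue below $\lambda_{2d}(K_Q)/\sqrt\chi$. It runs Algorithm 1 on the rest. The proof is in Appendix B.

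### 2.4 Trading dimensionality for gain and loss

With fewer bands, we can accept a larger loss, a larger gain, or both. For an integer $L\ge1$ and $\Gamma\ge1$, define
$$
h=\frac{\ln\kappa}{L},\qquad\text{and, when } h\ge1,\qquad \Phi=\frac{\kappa^{1/L}}{\Gamma^2\min\{L,h\}} . \tag{6}
$$

**Theorem 3.** *There is a matrix $M$ of rank at most $Ld$ and gain at most $\Gamma$ with*
$$
f(M)\le\max\{1,\kappa^{1/L}/\Gamma^2\}\,\mathrm{OPT}_d .
$$
*If $h\ge1$, it also satisfies $f(M)\le(1+e\Phi)\,\mathrm{OPT}_d$. For $\Gamma=1$, the output of Algorithm 1 has these guarantees.*

For $\Gamma>1$, the orthogonal projection in each band is replaced by an oblique one of norm at most $\Gamma$ (Appendix C). The choice $L=1$, $\Gamma=\sqrt\kappa$ recovers LeanVec-Sphering.

## 3 Optimality results

The lower bounds in Theorems 4 and 5 apply to all feasible matrices, regardless of how they are computed.

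**Instances.** We split $\mathbb R^D$ into $\ell+1$ blocks of size $d$, indexed by $0,\dots,\ell$, and set
$$
\rho=\kappa^{1/\ell},\qquad K_Q=\operatorname{diag}(I_d,\rho I_d,\dots,\rho^\ell I_d). \tag{7}
$$
The database has one $d$-dimensional component that is spread across the blocks, together with a background whose energy is inversely proportional to that of the queries. It is enough to specify $K_Q$ and $K_X$, as we can take $Q=K_Q^{1/2}$ and $X=K_X^{1/2}$.

**Theorem 4.** *Let $d,\ell\ge1$ and $\Gamma\ge1$, and suppose that $\mu=\rho/(25\Gamma^2)-1$ is positive. There is an instance with $K_Q$ as in (7) and $\mathrm{OPT}_d=\ell d$ in which every $M$ of rank at most $r$ and gain at most $\Gamma$ satisfies*
$$
f(M)\ \ge\ \frac{\mu}{20}\,\big((\ell+1)d-r\big). \tag{8}
$$
*The same bound holds for every symmetric $M$ of rank at most $r$, whatever its gain.*

A small loss prevents $M$ from moving mass toward blocks of higher query energy, and a bounded gain limits movement in the other direction. Each block must then reproduce its own part of the spread component, which requires high rank. The proof is in Appendix D.

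**The price of orthonormality.** Fix $d$, $\kappa$ and $\Gamma$. Let $R(r)$ be the smallest $C$ such that every instance with condition number at most $\kappa$, in any ambient dimensionality, admits an $M$ of rank at most $r$ and gain at most $\Gamma$ with $f(M)\le C\,\mathrm{OPT}_d$.

**Corollary 1.**

*(a) For every integer $L$ with $1\le L\le\ln\kappa$, and $\Phi$ as in (6),*
$$
\frac{\Phi}{3000}-\frac1{20}\ \le\ R(Ld)\ \le\ 1+e\Phi .
$$

*(b) For every $C\ge1$, the least $r$ with $R(r)\le C$ satisfies*
$$
\frac d2\left(1+\frac{\ln\kappa}{7+\ln(C\Gamma^2)}\right)\ \le\ r\ \le\ d\left(3+\frac{\ln\kappa}{\max\{1,\ln(C\Gamma^2)\}}\right).
$$

*(c) For fixed $r\ge d$ and $\Gamma$, we have $R(r)=\Theta(\kappa^{1/\lfloor r/d\rfloor})$ as $\kappa\to\infty$.*

*(d) For every $\chi\ge e^{21}$, some instance with shift at most $\chi$ requires rank at least $(d\ln\chi)/28$ to reach $\mathrm{OPT}_d$ with gain at most one.*

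*For $\Gamma=1$, these statements also hold when the feasible set is replaced by shared projections, by pairs of orthonormal maps, or by all symmetric matrices of rank at most $r$.*

In particular, matching $\mathrm{OPT}_d$ with orthonormal maps takes between $\frac1{14}d\ln\kappa$ and $d(3+\ln\kappa)$ dimensions in the worst case. Part (c) shows that the exponent of $\kappa$ improves only at multiples of $d$. It equals $1$ with $2d-1$ dimensions and $1/2$ with $2d$.

**The effect of sharing the projection.** By Corollary 1, shared and separate orthonormal maps have the same worst-case behavior relative to $\mathrm{OPT}_d$. On a given instance, however, they can be far apart (Appendix E).

**Theorem 5.** *Let $d,\ell\ge1$ and $\kappa>1$. There is an instance with $K_Q$ as in (7) in which some $A,B\in\mathrm{St}(D,d)$ have loss $2\ell d$, while every shared projection with at most $\ell d/4$ rows has loss at least $(\rho-1)\ell d/144$.*

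For $\kappa\ge e^6$, take $\ell=\lfloor(\ln\kappa)/6\rfloor$, so that $\rho-1>288$. A shared projection then needs more than $\frac d4\lfloor(\ln\kappa)/6\rfloor$ rows to match two orthonormal maps with $d$ rows. Thus orthonormality and sharing can each cost a logarithmic factor. By Theorem 1, imposing both still costs only one such factor.

**Comparison with eigenvector search.** Algorithm 2 of Tepper et al. (2023) projects onto the $r$ leading eigenvectors of $K_\beta=\frac{1-\beta}{m}K_Q+\frac\beta nK_X$ and optimizes over $\beta\in[0,1]$. Its authors note that no guarantee is known for it. We determine its worst-case dimensionality up to a constant (Appendix F).

**Proposition 1.** *If $\kappa d\le r\le D$, the choice $\beta=1$ has loss at most $\mathrm{OPT}_d$. Conversely, for every $\kappa\ge3$ and $r\ge d$, there is an instance in which a shared projection with $d$ rows has loss $18r/\kappa$, while eigenvector search with $r$ rows has loss at least $d$ for every $\beta$.*

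Eigenvector search therefore needs $\Theta(d\kappa)$ dimensions in the worst case to match $\mathrm{OPT}_d$. BandVec works in the same feasible set and reduces this overhead from linear to logarithmic in $\kappa$.

## 4 Related Work

The unconstrained minimizer of (1) is classical in reduced-rank regression and generalized low-rank approximation (Izenman, 1975; Friedland and Torokhti, 2007). Tepper et al. (2024) brought it to vector search and found empirically that it improves on both LeanVec-OOD algorithms. Lesens et al. (2025) use it for attention. They compare it, at equal rank, with PCA of the keys and with the shared projection of Saxena et al. (2024). Zhang (2026) reports that PCA needs 1.3 to 1.7 times the rank of the closed form to reach the same recall on attention data, an empirical counterpart of our question. These comparisons concern particular projections, whereas ours concern the best one.

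Sun et al. (2026) compare shared and separate maps for retrieval. They compute the gap at equal rank for the Frobenius approximation of a general target operator, and weigh it against estimation error. In their setting, the skew-symmetric part of the target is out of reach of a shared map at any rank. In (1) the target is the identity and the asymmetry comes only from the weights, so additional dimensions can compensate for it. Asymmetry has also been studied for hashing (Neyshabur and Srebro, 2015) and random projections (Ryder et al., 2019). A similar choice between oblique and orthogonal projections arises in model reduction (Moore, 1981; Benner and Himpe, 2019). We are not aware of earlier tight bounds on the dimensionality at which orthonormal or bounded-gain maps match $\mathrm{OPT}_d$.

Several of our tools are standard. Cutting a vector by spectral projectors to obtain an almost invariant subspace is the idea behind the Weyl–von Neumann theorem (Kato, 1966, Chapter X). Grouping eigenvalues into logarithmically many bins is common in quantum information (Tomamichel and Hayashi, 2013). Together, these ideas give the elementary factor $\kappa^{1/L}$ mentioned in Section 2.2. We also use randomly shifted geometric grids (e.g., Goemans and Kleinberg, 1998) and segmentation by dynamic programming (Bellman, 1961). The proof of Theorem 4 combines conjugation by exponential weights (Combes and Thomas, 1973) with the principle that matrices near the identity have high rank (Alon, 2009). To our knowledge, the cancellation that gives the constant one in (4), the bound in terms of the shift, and the matching instances are new.

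## 5 CONCLUSIONS

We determined what the constraints of LeanVec cost in dimensionality. One shared orthonormal projection, computable in polynomial time, matches the best pair of linear maps with an overhead that is logarithmic in the condition number or in the distribution shift. No method with bounded gain avoids this logarithm.

Our results are worst-case statements about the loss (1), and we have not measured recall or throughput. At the moderate compression ratios used by Tepper et al. (2023), the dimensionality in Theorem 1 can exceed $D$. In that regime, Theorem 3 and Corollary 1(a) are the relevant bounds. The sharp coefficient of $d\ln\kappa$, which lies between $1/14$ and $1$, remains open.

## A Proof of Theorem 1

We first bound the effect of projecting in one band. For $z\in\mathbb R^D$, let
$$
\Delta_J(z)=\|E_Jz\|_Q^2-\|E_Jz-\Pi_Jz\|_Q^2 .
$$
This decrease in error may be negative.

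**Lemma 1.** *For $J=[\alpha,\beta)$ or $J=[\alpha,\beta]$,*
$$
\Delta_J(z)\ \ge\ \beta\,\|\Pi_Jz\|^2-\int_\alpha^\beta\|\Pi_{[\alpha,t)}z\|^2\,dt .
$$

*Proof.* Write $E_t=E_{[\alpha,t)}$. Every eigenvalue $a\in J$ satisfies $a=\beta-\int_\alpha^\beta\mathbf 1[a<t]\,dt$, so
$$
K_QE_J=\beta E_J-\int_\alpha^\beta E_t\,dt .
$$
Let $u=\Pi_Jz$. Then $E_Ju=u$ and $\langle u,z\rangle=\|u\|^2$, and therefore
$$
\Delta_J(z)=2\langle K_Qu,z\rangle-\langle K_Qu,u\rangle
=\beta\|u\|^2-\int_\alpha^\beta\big(2\langle E_tu,z\rangle-\|E_tu\|^2\big)\,dt .
$$
Since $u\in E_J\mathcal Y$ and $E_tE_J=E_t$, the vector $E_tu$ lies in $E_t\mathcal Y$. The point of that subspace closest to $z$ is $\Pi_{[\alpha,t)}z$. Hence
$$
2\langle E_tu,z\rangle-\|E_tu\|^2=\|z\|^2-\|z-E_tu\|^2\le\|\Pi_{[\alpha,t)}z\|^2 . \qquad\square
$$

*Proof of Theorem 1.* If $\kappa=1$, then $\|\cdot\|_Q$ is the Euclidean norm and a single band suffices. Otherwise, let $\Lambda=\ln\kappa>0$.

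Set $\tau_0=1$, and draw $\tau_1,\dots,\tau_{L-1}$ independently with $\ln\tau_j$ uniform on $[0,\Lambda]$. These cuts are almost surely distinct. Let $\beta_j$ be the smallest cut above $\tau_j$, and let $J_j=[\tau_j,\beta_j)$. If there is no such cut, set $\beta_j=\kappa$ and $J_j=[\tau_j,\kappa]$. The bands $J_0,\dots,J_{L-1}$ form $\mathcal P$.

Fix $z$ and $j$, and condition on $\tau_j=\alpha$. The other random cuts remain independent with the same law, and their number $k$ satisfies $k\ge L-2\ge\Lambda$. For $\alpha<t<\kappa$,
$$
S(t):=\Pr(\beta_j>t\mid \tau_j=\alpha)=\Big(1-\frac{\ln(t/\alpha)}{\Lambda}\Big)^{k}.
$$
Thus $\beta_j$ has density $-S'$ on $(\alpha,\kappa)$, with its remaining mass at $\kappa$. Moreover,
$$
-tS'(t)=\frac k\Lambda\Big(1-\frac{\ln(t/\alpha)}{\Lambda}\Big)^{k-1}\ \ge\ S(t). \tag{9}
$$

Given $\alpha$, the function $\varphi(t)=\|\Pi_{[\alpha,t)}z\|^2$ is a deterministic, nonnegative step function. We take expectations in Lemma 1. In the first term we discard the nonnegative contribution of the event $\beta_j=\kappa$, and in the second we exchange the integral and the expectation. By (9),
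$$
\mathbb E\big[\Delta_{J_j}(z)\mid \tau_j=\alpha\big]\ \ge\ \int_\alpha^\kappa\big(-tS'(t)-S(t)\big)\varphi(t)\,dt\ \ge\ 0 .
$$

The bands are orthogonal with respect to $\|\cdot\|_Q$, so $\sum_j\Delta_{J_j}(z)=\|z\|_Q^2-\|z-\Pi_{\mathcal P}z\|_Q^2$. It follows that
$$
\mathbb E\|z-\Pi_{\mathcal P}z\|_Q^2\le\|z\|_Q^2\qquad\text{for every } z .
$$
Take $z=x-y$, where $y$ attains the minimum in (4). Since $\Pi_{\mathcal P}y=y$, we have $z-\Pi_{\mathcal P}z=x-\Pi_{\mathcal P}x$, which proves (4).

Finally, take $\mathcal Y=\mathcal Y_\star$ and sum (4) over the database. By (2), $\mathbb Ef(\Pi_{\mathcal P})\le\mathrm{OPT}_d$. Algorithm 1 minimizes (3) over all partitions into at most $L$ bands, so its loss is at most this expectation. $\square$

## B Proof of Theorem 2

If $D\le2d$, use the identity. Otherwise, let $a=\lambda_{2d}(K_Q)$ and split an orthonormal eigenbasis of $K_Q$ into three groups:

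1. the $2d$ leading vectors;
2. the remaining vectors with eigenvalue at least $a/\sqrt\chi$;
3. all others.

Let $E_1,E_2,E_3$ be the corresponding projectors, and set $G_j=X^\top E_jK_QE_jX$. Then $G=G_1+G_2+G_3$ equals $X^\top K_QX$.

Let $s(\cdot)$ be the sum of the $d$ largest eigenvalues. This function is subadditive, since $s(G)$ is the maximum of $\operatorname{tr}(\Pi G)$ over orthogonal projectors $\Pi$ of rank $d$. Hence
$$
\mathrm{OPT}_d=\operatorname{tr}G-s(G)\ \ge\ \sum_{j=1}^3\big(\operatorname{tr}G_j-s(G_j)\big). \tag{10}
$$

The nonzero eigenvalues of $G_j$ are those of $K_Q^{1/2}E_jK_XE_jK_Q^{1/2}$. By (5), this matrix lies between $cK_Q^2E_j$ and $\chi cK_Q^2E_j$. Thus $G_1$ has $2d$ eigenvalues that are at least $ca^2$, while every eigenvalue of $G_3$ is at most $ca^2$. Therefore
$$
\operatorname{tr}G_1-s(G_1)\ \ge\ dca^2\ \ge\ s(G_3),
$$
and (10) gives
$$
\mathrm{OPT}_d\ \ge\ \big(\operatorname{tr}G_2-s(G_2)\big)+\operatorname{tr}G_3 . \tag{11}
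$$

On the range of $E_2$, the instance $(E_2Q,E_2X)$ has condition number at most $\sqrt\chi$ and unconstrained optimum $\operatorname{tr}G_2-s(G_2)$. Theorem 1 provides an orthogonal projector $\Pi_2$ in this space whose loss is at most this value and whose rank is at most $d(2+\lceil\frac12\ln\chi\rceil)$. If the space has dimension at most $d$, we simply take $\Pi_2=E_2$.

Let $\Pi=E_1+\Pi_2$, which has the required rank. Then $x-\Pi x=(E_2-\Pi_2)x+E_3x$, and the two terms are orthogonal with respect to $\|\cdot\|_Q$. So $f(\Pi)$ is at most the right-hand side of (11). $\square$

## C Proof of Theorem 3

Fix a partition into at most $L$ bands, ignoring those that contain no eigenvalue. Let $b_J$ be the largest eigenvalue of $K_Q$ in $J$. Form $W$ from $K_Q$ by replacing each eigenvalue $a\in J$ with $\max\{a,b_J/\Gamma^2\}$, and write $\|z\|_W^2=z^\top Wz$.

Let $M$ be the projector onto $\bigoplus_JE_J\mathcal Y_\star$ that is orthogonal with respect to $\|\cdot\|_W$. It has rank at most $Ld$, fixes $\mathcal Y_\star$, and acts separately on each band. For $\Gamma=1$, the matrix $W$ is scalar on each band, so $M=\Pi_{\mathcal P}$.

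**Gain.** On the range of $E_J$, the eigenvalues of $W$ lie in $[b_J/\Gamma^2,b_J]$. For $z$ in this range,
$$
\|Mz\|^2\le\frac{\Gamma^2}{b_J}\|Mz\|_W^2\le\frac{\Gamma^2}{b_J}\|z\|_W^2\le\Gamma^2\|z\|^2 .
$$
Hence $\|M\|_{\mathrm{op}}\le\Gamma$.

**Loss.** For $x\in\mathcal X$, let $z_x=x-y_x$, where $y_x\in\mathcal Y_\star$ attains the minimum in (2). The vector $z_x$ does not depend on the partition. Since $K_Q\preceq W$,
$$
f(M)=\sum_x\|z_x-Mz_x\|_Q^2\le\sum_x\|z_x-Mz_x\|_W^2\le\sum_x z_x^\top Wz_x . \tag{12}
$$
Cutting $[1,\kappa]$ into $L$ bands of equal logarithmic length gives $W\preceq\max\{1,\kappa^{1/L}/\Gamma^2\}K_Q$. By (2) and (12), this proves the first bound.

For the second, assume $h\ge1$. Let $w=\min\{L,h\}$ and $g=h+w/L$, so that $w\le g\le h+1$. Draw $\zeta$ uniformly from $(0,w)$ and use the bands
$$
\big[e^{(j-1)g-\zeta},\ e^{jg-\zeta}\big),\qquad j=1,\dots,L .
$$
They cover $[1,\kappa]$ because $Lg-\zeta>\ln\kappa$.

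Fix an eigenvalue $a$, and write the upper endpoint of its band $J$ as $ae^{\xi}$. Then $\xi\in(0,g]$ and $\xi\equiv-\zeta-\ln a\pmod g$. Since $w\le g$, the density of $\xi$ is at most $1/w$. Therefore
$$
\mathbb E\,[b_J/a]\le\mathbb E\,e^\xi\le e^g/w\le e^{h+1}/w .
$$
Using $\max\{a,b_J/\Gamma^2\}\le a+b_J/\Gamma^2$, we get $\mathbb EW\preceq(1+e\Phi)K_Q$. By (12), $\mathbb Ef(M)\le(1+e\Phi)\mathrm{OPT}_d$.

The partition that minimizes $f(M)$ satisfies both bounds. The loss is again a sum of costs that each depend on one band, so the recursion of Algorithm 1 finds this partition. $\square$

## D Proofs of Theorem 4 and Corollary 1

### D.1 Proof of Theorem 4

Let $t=5\Gamma$, so that $\rho/t^2=1+\mu$. Let $Y\in\mathbb R^{D\times d}$ have blocks $t^{-i}I_d$ for $i=0,\dots,\ell$, and set
$$
K_X=K_Q^{-1}+\mu YY^\top .
$$
The matrix $K_Q^{1/2}K_XK_Q^{1/2}$ is the identity plus a positive semidefinite matrix of rank $d$. Hence $\mathrm{OPT}_d=D-d=\ell d$.

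Write $N=I-M$, with $d\times d$ blocks $N_{ij}$. The loss is $f(M)=f_1+f_2$, where
$$
f_1=\sum_{i,j}\rho^{i-j}\|N_{ij}\|_F^2,\qquad f_2=\mu\sum_i\rho^i\|(NY)_i\|_F^2 .
$$

**Change of scale.** Let $\Sigma=\operatorname{diag}(t^iI_d)_{i=0}^{\ell}$ and $T=\Sigma N\Sigma^{-1}$, so that $T_{ij}=t^{i-j}N_{ij}$. The matrix $T$ is the identity on the subspace $\mathcal V=\Sigma\ker M$, whose dimension is at least $D-r$.

Let $Z$ be the block-diagonal matrix whose $i$-th block is the row sum $\sum_jT_{ij}=t^i(NY)_i$. Since $t^2<\rho$,
$$
\|Z\|_F^2\le f_2/\mu . \tag{13}
$$

For $k\ne0$, let $T^{(k)}$ keep the blocks $T_{i,i-k}$ of $T$ and be zero elsewhere. Let $\bar T^{(k)}$ be obtained by moving each of these blocks to the diagonal position $(i,i)$. Expressing each diagonal block of $T$ through its row sum gives $T=T_-+T_+$, where
$$
T_-=\sum_{k<0}\big(T^{(k)}-\bar T^{(k)}\big),\qquad
T_+=Z+\sum_{k>0}\big(T^{(k)}-\bar T^{(k)}\big).
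$$

**The loss controls $T_+$.** By the Cauchy–Schwarz inequality,
$$
\sum_{k>0}\|T^{(k)}\|_F\le\Big(\sum_{k>0}(t^2/\rho)^k\Big)^{1/2}\Big(\sum_{i>j}\rho^{i-j}\|N_{ij}\|_F^2\Big)^{1/2}\le\sqrt{f_1/\mu}\,.
$$
Together with (13) and $\|\bar T^{(k)}\|_F=\|T^{(k)}\|_F$, this yields
$$
\|T_+\|_F\le\sqrt{f_2/\mu}+2\sqrt{f_1/\mu}\le\sqrt{5f(M)/\mu}\,. \tag{14}
$$

**The gain controls $T_-$.** Off the diagonal, $N_{ij}=-M_{ij}$, so $\|N_{ij}\|_{\mathrm{op}}\le\Gamma$. Both $T^{(k)}$ and $\bar T^{(k)}$ have at most one nonzero block in each block row and block column. Their operator norms are therefore at most $\Gamma t^k$, and
$$
\|T_-\|_{\mathrm{op}}\le\frac{2\Gamma}{t-1}\le\frac12 .
$$

For $v\in\mathcal V$, we get $\|T_+v\|=\|v-T_-v\|\ge\|v\|/2$. Summing over an orthonormal basis of $\mathcal V$ gives $\|T_+\|_F^2\ge(D-r)/4$. With (14), this proves (8).

**Symmetric matrices.** If $M$ is symmetric, then $\|T^{(-k)}\|_F=t^{-2k}\|T^{(k)}\|_F$ for $k>0$. Hence $\|T_-\|_F\le2\sqrt{f_1/\mu}$, and (14) gives $\|T\|_F^2\le20f(M)/\mu$. Since $T$ is the identity on $\mathcal V$, we also have $\|T\|_F^2\ge D-r$. This proves (8) without any bound on the gain. $\square$

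### D.2 Proof of Corollary 1

*(a)* The upper bound is Theorem 3. For the lower bound, let $w=\min\{L,h\}\ge1$, $j=\lceil L/w\rceil$ and $\ell=L-1+j$. Then $\ell\le2L$, so $1/(2w)\le j/\ell\le1$.

If $w=L$, then $\ell=L$ and $\ln\rho=h$. Otherwise $\ell\le L(1+1/h)$, and $\ln\rho\ge h^2/(h+1)\ge h-1$. In both cases $\rho\ge\kappa^{1/L}/e$. Since $(\ell+1)d-Ld=jd$, Theorem 4 gives
$$
R(Ld)\ \ge\ \frac{j}{20\ell}\Big(\frac{\rho}{25\Gamma^2}-1\Big)\ \ge\ \frac{\Phi}{1000e}-\frac1{20}\ \ge\ \frac{\Phi}{3000}-\frac1{20}.
$$
When $\mu\le0$, the first inequality holds trivially.

*(b)* For the upper bound, use Theorem 1 if $\ln(C\Gamma^2)\le1$. Otherwise, use the first bound of Theorem 3 with $L=\max\{1,\lceil\ln\kappa/\ln(C\Gamma^2)\rceil\}$.

For the lower bound, let $\ell=\lfloor\ln\kappa/(7+\ln(C\Gamma^2))\rfloor$. It suffices to show that $r\ge d(1+\ell/2)$. If $\ell=0$, this follows from any database of rank $d$, for which $\mathrm{OPT}_d=0$. If $\ell\ge1$, then $\rho\ge e^7C\Gamma^2>1025\,C\Gamma^2$, so $\mu\ge40C$. By (8), a loss of at most $C\ell d$ forces $(\ell+1)d-r\le\ell d/2$, as required.

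*(c)* Apply Theorems 3 and 4 with $L=\ell=\lfloor r/d\rfloor$, noting that $(\ell+1)d-r\ge1$.

*(d)* Use the instance of Theorem 4 with $\Gamma=1$, $\rho=e^7$ and $\ell=\lfloor(\ln\chi-7)/14\rfloor\ge1$. Since $\|Y\|_{\mathrm{op}}^2\le25/24$,
$$
\rho^{-2\ell}K_Q\preceq K_Q^{-1}\preceq K_X\preceq\big(1+\tfrac{25}{24}\mu\big)I\preceq\rho K_Q .
$$
The shift is thus at most $\rho^{2\ell+1}\le\chi$. As in (b), reaching $\mathrm{OPT}_d$ requires $r\ge d(1+\ell/2)\ge(d\ln\chi)/28$.

For the final assertion, the upper bounds with $\Gamma=1$ are attained by orthogonal projectors, which belong to each of the listed sets. Theorem 4 applies to each of these sets. $\square$

## E Proof of Theorem 5

Let $U\in\mathbb R^{D\times d}$ have blocks $0,\ell^{-1/2}I_d,\dots,\ell^{-1/2}I_d$, and let $V\in\mathbb R^{D\times d}$ have blocks $I_d,0,\dots,0$. Both have orthonormal columns, and $U^\top V=0$. Set $Y=U+V$ and
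$$
K_X=\operatorname{diag}(0,\rho^{-1}I_d,\dots,\rho^{-\ell}I_d)+\ell\,YY^\top .
$$
With $N=I-M$, the loss is
$$
f(M)=\sum_{i\ge0,\ j\ge1}\rho^{i-j}\|N_{ij}\|_F^2+\ell\,\|K_Q^{1/2}NY\|_F^2 . \tag{15}
$$

**Two maps.** Take $A=U^\top$ and $B=V^\top$, so that $N=I-UV^\top$. The block columns $j\ge1$ of $N$ are those of the identity, and $NY=V$. Each term of (15) equals $\ell d$.

**One map.** Let $M=\Pi$ be an orthogonal projector of rank at most $\ell d/4$. Define $\theta\ge0$ by $f(\Pi)=\theta^2(\rho-1)\ell d$. We must show that $\theta\ge1/12$, and we may assume that $\theta\le1$.

Since $K_Q\succeq\rho UU^\top$, the second term of (15) gives $\|U^\top NY\|_F\le\theta\sqrt d$. We also have $U^\top Y=I_d$ and $\|Y\|_{\mathrm{op}}=\sqrt2$. Hence
$$
(1-\theta)\sqrt d\ \le\ \|U^\top\Pi Y\|_F\ \le\ \sqrt2\,\|\Pi U\|_F . \tag{16}
$$

Next, $|\operatorname{tr}N_{ij}|\le\sqrt d\,\|N_{ij}\|_F$ and $\sum_{i>j\ge1}\rho^{j-i}\le\ell/(\rho-1)$. The Cauchy–Schwarz inequality and the first term of (15) give
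$$
\sum_{i>j\ge1}|\operatorname{tr}N_{ij}|\le\Big(\frac{\ell d}{\rho-1}\,f(\Pi)\Big)^{1/2}=\theta\ell d .
$$
Because $\Pi$ is symmetric and positive semidefinite,
$$
\|\Pi U\|_F^2=\frac1\ell\sum_{i,j\ge1}\operatorname{tr}\Pi_{ij}\le\frac{\operatorname{tr}\Pi+2\theta\ell d}{\ell}\le\Big(\frac14+2\theta\Big)d . \tag{17}
$$
Combining (16) and (17), we obtain $1-2\theta\le(1-\theta)^2\le\frac12+4\theta$. Thus $\theta\ge1/12$. $\square$

## F Proof of Proposition 1

**Upper bound.** Write $K_X=\sum_ib_iv_iv_i^\top$, with $b_1\ge\dots\ge b_D$ and orthonormal $v_i$. The projector $\Pi$ onto $v_1,\dots,v_r$ has loss $f(\Pi)=\sum_{i>r}b_i\|v_i\|_Q^2$.

Let $K'=\sum_i\min\{b_i,b_r\}v_iv_i^\top$. Then $K'\preceq K_X$, and every eigenvalue of $K_Q^{1/2}K'K_Q^{1/2}$ is at most $\kappa b_r$. By monotonicity of eigenvalues and $\|v_i\|_Q^2\ge1$,
$$
\mathrm{OPT}_d\ \ge\ \operatorname{tr}(K_QK')-d\kappa b_r\ \ge\ f(\Pi)+(r-d\kappa)\,b_r\ \ge\ f(\Pi).
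$$

**Lower bound.** Here we do not normalize the smallest eigenvalue of $K_Q$. Let $m=n=D=d+2r$ and
$$
K_Q=\operatorname{diag}\big(I_d,\ 3I_r,\ \tfrac3\kappa I_r\big),\qquad
K_X=\operatorname{diag}\big(I_d,\ \tfrac3\kappa I_r,\ 3I_r\big).
$$
Both matrices have condition number $\kappa$. The projector onto the first block has loss $2r\cdot9/\kappa=18r/\kappa$.

For every $\beta\in[0,1]$, the matrix $K_\beta$ has eigenvalue $1/D$ on the first block. On at least one of the two blocks of size $r$, its eigenvalue is at least $3/(2D)$. Any $r$ leading eigenvectors of $K_\beta$ are therefore orthogonal to the first block. That block is discarded entirely and contributes $d$ to the loss. $\square$
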